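# Sustaining Learned Oscillations in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-phase model of Doya and Yoshizawa a network learns to track an oscillation and is then left to run on its own output. Weiß gave an adaptive rule that yields a stable copy of the signal when the signal comes from a network of the same structure. We drop this assumption. We train wide random networks with a long linear memory on an arbitrary finite sum of sinusoids, using the same rule. Tracking always succeeds. Apart from a borderline case, stability of the closed loop is decided by the eigenvalues of one finite matrix, which depends on the signal only through its power spectrum.

This criterion separates one period from two. Along a fixed sequence of depths and gains, tanh networks eventually sustain every band-limited periodic signal as an exponentially stable limit cycle. In contrast, there are explicit sums of two periodic signals with incommensurate periods which tanh networks lose at every depth and for every choice of gains. The same holds for arctan. The results are asymptotic in width, memory length and learning time.

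## 1 Introduction

Doya and Yoshizawa [2] model the memory of a motor pattern in two phases. A network is first driven by the pattern and adapts its weights to follow it. Then the weights are frozen and the output takes the place of the drive. Weiß [21] points out that in their experiments the second phase worked for simple wave forms and failed for signals with several periods. He notes that it was not known whether the algorithm or the problem was responsible.

The rigorous theory of this model does not address that question. Linear networks can learn any finite sum of sinusoids [13], but have no attracting oscillations. The nonlinear results [15, 20, 21] assume that the signal is a stable oscillation of a teacher with the learner's structure. Stability is then inherited from the teacher through convergence of the weights. Without such a teacher, tracking constrains the network only along the training orbit, whereas stability depends on derivatives across it.

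The same difficulty occurs in reservoir computing with output feedback [7, 19]. Stabilizing readouts are known to exist in suitable reservoirs [6], but training need not find them. The closest work is that of Rivkind and Barak [14], who use mean field theory to reduce the stability of learned fixed points to an equation of low order. A single sinusoid is treated for linear random reservoirs in [18] and by a mean field approximation in [11]. That overparameterized networks often store sequences as stable cycles was observed in [12]. Recent papers study the transverse modes that exact training leaves free in linear reservoirs [17], and designs that damp such modes [9]. We know of no theorem that decides which wave forms a trained random sigmoidal network sustains.

Here we prove such a theorem for a linear memory followed by random layers. Section 2 describes the model. In Section 3 we show that the relative phases of the harmonics are always restored, for every signal and every admissible activation function. The amplitudes are governed by the logarithmic Jacobian of the map from the power spectrum of the signal to that of the last layer (Theorem 3.5). Section 4 gives two examples. In Section 5 we prove that deep sigmoidal networks sustain every band-limited periodic signal (Theorem 5.2), and that no choice of depth and gains sustains two equally strong rhythms that are rich in harmonics (Theorem 5.6).

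## 2 Problem Formulation

Integrals over $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ are normalized to total mass one. A *signal* is a nonconstant finite sum of sinusoids. We write it as

$$u(t)=U(\omega t),\qquad U(\theta)=\sum_{j\in\Lambda}u_je^{ij\cdot\theta},\qquad u_{-j}=\bar u_j\neq0 . \tag{1}$$

Here $\omega\in\mathbb R^m$ has rationally independent components, and the finite set $\Lambda=-\Lambda$ generates $\mathbb Z^m$. The signal is periodic iff $m=1$. We put

$$\omega_j=j\cdot\omega,\qquad r_j=|u_j|^2,\qquad R(\theta)=\sum_j r_je^{ij\cdot\theta},\qquad q=R(0).$$

Thus $r$ is the power spectrum and $R$ the autocorrelation. Their normalized versions are $p_j=r_j/q$ and $\varrho=R/q$.

The network has a scalar input $v$, a memory $z\in\mathbb R^n$, hidden layers $x^1,\dots,x^D\in\mathbb R^N$ and an output neuron $y$:

$$\begin{aligned}
\dot z_l&=\varepsilon(v-z_1-\dots-z_l), && l=1,\dots,n,\\
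x^1&=\sigma(g_1W^1z),\quad x^d=\sigma(g_dN^{-1/2}W^dx^{d-1}), && d=2,\dots,D,\\
\dot y&=-\tau y+w^tx^D .
\end{aligned}\tag{2}$$

The memory is the Laguerre filter of Wiener [22], with time constant $1/\varepsilon$. The matrices $W^d$ have independent standard normal entries and are never changed. The gains $g_d$ and the leak $\tau$ are positive. We call $(\sigma,D,g_1,\dots,g_D)$ the *architecture*.

**Assumption 2.1** *The function $\sigma\in C^\infty(\mathbb R)$ is odd, not identically zero, and bounded together with each of its derivatives.*

We call $\sigma$ a *sigmoid* if in addition it is concave on $[0,\infty)$ and $\sigma(x)=x-x^3/3+O(x^5)$. Up to scaling, the expansion only says that $\sigma'''(0)\ne0$. Both tanh and arctan are sigmoids.

In the *learning phase* $0\le t\le t_0=S/\eta$ we set $v=u$, start from $z=0$, $y=0$, $w=0$, and apply the local rule of [21] to the output weights:

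$$\dot w=-\frac{\eta}{N}(y-u)\,x^D. \tag{3}$$

In the *replication phase* $t\ge t_0$ we freeze $w$ and set $v=y$. This is an autonomous system on $\mathbb R^{n+1}$. Neither noise nor regularization is used.

We fix the signal, $\tau$ and the architecture, and choose the remaining parameters in this order: $S$ large, $\varepsilon$ small, $n$ large, $N$ large, $\eta$ small. Each threshold may depend on the earlier choices. A statement holds *for large networks* if its probability tends to one in this iterated limit. We write $o(1)$ for quantities tending to zero in probability in the same limit. Unless stated otherwise, constants do not depend on these five parameters.

Since the phase of a free oscillation drifts, we measure the replication error over windows as long as the memory:

$$\Delta(t)=\min_{\theta}\ \max_{0\le s\le1/\varepsilon}|y(t+s)-U(\theta+\omega s)| .$$

**Definition 2.2** *The architecture* sustains *$u$ if $\sup_{t\ge t_0}\Delta(t)=o(1)$ and, for large networks, the state at time $t_0$ lies in the basin of an exponentially attracting invariant Lipschitz $m$-torus of the autonomous system. For $m=1$ this torus must be a periodic orbit.*

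*The architecture* loses *$u$ if there is a constant $\delta_0>0$ such that, for large networks, $\limsup_{t\to\infty}\Delta(t)\ge\delta_0$ for Lebesgue almost every initial state of the autonomous system.*

## 3 Learning Rule

We first recall the kernel of a wide random network, see [1, 10]. Let $\Psi(V,\rho,V')=E\,\sigma(X)\sigma(X')$, where $(X,X')$ is centred Gaussian with variances $V,V'$ and covariance $\rho$. Gaussian integration by parts gives

$$\partial_\rho\Psi=E\,\sigma'(X)\sigma'(X'),\qquad \partial_V\Psi=\tfrac12E\,\sigma''(X)\sigma(X').$$

By iteration, every derivative of $\Psi$ is bounded on the convex cone of covariance matrices. So $\Psi$ has a smooth extension to $\mathbb R^3$, which we fix. Define $\mathcal K_0(q,\rho,q')=\rho$,

$$\mathcal K_d(q,\rho,q')=\Psi\big(g_d^2\mathcal K_{d-1}(q,q,q),\ g_d^2\mathcal K_{d-1}(q,\rho,q'),\ g_d^2\mathcal K_{d-1}(q',q',q')\big),$$

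and $\mathcal K=\mathcal K_D$. The following law of large numbers is standard. We need it with derivatives.

**Lemma 3.1** *For fixed $n$ and $N\to\infty$, the function $N^{-1}x^d(z)^tx^d(z')$ converges in probability to $\mathcal K_d(|z|^2,\langle z,z'\rangle,|z'|^2)$, with all derivatives, uniformly on bounded sets.*

**Proof:** We use induction on $d$, starting from the kernel $\langle z,z'\rangle$. Given the earlier layers, the $N$ arguments of $\sigma$ in layer $d$ are independent centred Gaussian fields. Their covariance is $g_d^2$ times the preceding empirical kernel. The conditional mean of the new kernel therefore converges as claimed, because $\Psi$ is smooth.

On events where enough derivatives of the preceding kernel are bounded, each derivative of the new kernel has conditional variance $O(1/N)$ at every point. Integration over a ball and Sobolev's embedding theorem finish the step. ∘

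Let $G$ be standard normal. Expansion in Hermite polynomials gives

$$\kappa_V(\rho):=\frac{\Psi(V,V\rho,V)}{\Psi(V,V,V)}=\sum_{\nu\text{ odd}}\alpha_\nu(V)\rho^\nu,\qquad \alpha_\nu(V)=\frac{V^\nu\,(E\,\sigma^{(\nu)}(\sqrt VG))^2}{\nu!\;E\,\sigma(\sqrt VG)^2}. \tag{4}$$

With $V_d=g_d^2\mathcal K_{d-1}(q,q,q)$ we obtain

$$\mathcal K(q,q\rho,q)=\mathcal K(q,q,q)\,K(\rho),\qquad K=\kappa_{V_D}\circ\dots\circ\kappa_{V_1}=\sum_{\nu\text{ odd}}a_\nu\rho^\nu . \tag{5}$$

The $a_\nu$ are nonnegative, their sum is one, and $\sum\nu a_\nu=K'(1)<\infty$. Infinitely many are positive, since $\sigma$ is not a polynomial.

The limiting power of the last layer at the frequency $\omega_j$ is

$$k_j(r)=\int\mathcal K(R(0),R(\theta),R(0))\,e^{-ij\cdot\theta}d\theta,\qquad j\in\Lambda .$$

It is positive, because every odd convolution power of $r$ is positive on $\Lambda$. Our main object is the matrix $M=\partial\log k/\partial\log r$. It acts on real vectors with $h_{-j}=h_j$ by

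$$(Mh)_j=\frac{d}{ds}\Big|_{s=0}\log k_j\big((r_l(1+sh_l))_{l\in\Lambda}\big). \tag{6}$$

It depends neither on the phases of the $u_j$ nor on $\omega$ or $\tau$. By the symmetry of $\mathcal K$ in its outer arguments, $M$ is the restriction of the following operator on $\mathcal E=\{h\in\mathbb C^\Lambda:h_{-j}=\bar h_j\}$:

$$(\mathbf Mh)_j=\frac1{k_j}\int\Big[\mathcal K_\rho\sum_lr_lh_le^{il\cdot\theta}+2\mathcal K_q\sum_lr_lh_l\Big]e^{-ij\cdot\theta}d\theta . \tag{7}$$

Here $\mathcal K_q$ and $\mathcal K_\rho$ are the derivatives in the first and second argument at $(q,R(\theta),q)$.

Next we describe the memory. The Laguerre polynomials satisfy $\ell_l(0)=1$ and $\ell_l'=-\sum_{i<l}\ell_i$. The functions $\ell_l(\varepsilon s)$ form an orthonormal basis of $H=L^2(\mathbb R^+,\varepsilon e^{-\varepsilon s}ds)$. Identify $\mathbb R^n$ with the span of the first $n$ of them, and let $P$ be the orthogonal projection onto it.

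Differentiation shows that $z(t)=Pv_t$, where $v_t(s)=v(t-s)$ is the input history and $v_0=z(0)$. In particular

$$|z(t)|^2\le\|v_t\|^2=e^{-\varepsilon t}|z(0)|^2+\varepsilon\int_0^te^{-\varepsilon(t-s)}v(s)^2ds. \tag{8}$$

The functions $\chi_j(s)=e^{-i\omega_js}$ satisfy $\langle\chi_j,\chi_l\rangle=\delta_{jl}+o(1)$ and $\|P\chi_j-\chi_j\|=o(1)$. The steady response of the memory to $u$ is $\Gamma(\omega t)$, where

$$\Gamma(\theta)=\sum_ju_je^{ij\cdot\theta}P\chi_j,\qquad \langle\Gamma(\theta),\Gamma(\theta')\rangle=R(\theta-\theta')+o(1).$$

Put $Z(\theta)=(\Gamma(\theta),U(\theta))\in\mathbb R^{n+1}$. For a real $\psi\in H$ define $h(\psi,\theta)\in\mathcal E$ by

$$h_j(\psi,\theta)=\frac{\langle\psi,\chi_j\rangle}{u_je^{ij\cdot\theta}} .$$

If $\psi$ is a perturbation of the history, the real part of $h$ measures relative changes of the amplitudes and the imaginary part measures changes of the phases.

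**Proposition 3.2** *The state at time $t_0$ is $Z(\omega t_0)+o(1)$. For large networks the first two derivatives of the learned function $f(z)=w(t_0)^tx^D(z)$ are bounded in operator norm by a constant on $|z|\le\sqrt q+1$. Uniformly in $\theta$ and $\psi\in H$,*

$$f(\Gamma(\theta))=\sum_j(\tau+i\omega_j)u_je^{ij\cdot\theta}+o(1), \tag{9}$$

$$f'(\Gamma(\theta))P\psi=\sum_j(\tau+i\omega_j)u_je^{ij\cdot\theta}\,(\mathbf Mh(\psi,\theta))_j+o(1)\|\psi\| . \tag{10}$$

**Proof:** First fix everything except $\eta$. Put $\phi=x^D\circ\Gamma$ and

$$(\mathcal F\phi)(\theta)=\int_0^\infty e^{-\tau s}\phi(\theta-\omega s)\,ds .$$

Since $x^D$ is bounded, Gronwall's inequality gives $w=O(1)$ and $\dot w=O(\eta)$ on $[0,S/\eta]$. Also $z(t)-\Gamma(\omega t)$ decays exponentially. Hence, up to an exponentially decaying term,

$$y(t)=w(t)^t(\mathcal F\phi)(\omega t)+O(\eta). \tag{11}$$

By first order averaging [16, Chapter 4], $w(s/\eta)$ converges uniformly on $[0,S]$ to the solution of

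$$\frac{d\bar w}{ds}=\frac1N\int(U-\bar w^t\mathcal F\phi)\,\phi\,d\theta,\qquad\bar w(0)=0 .$$

This solution is $\bar w(s)=N^{-1}\int c_s\phi\,d\theta$, where

$$\partial_sc_s=U-\mathcal F\mathbf Kc_s,\qquad c_0=0,$$

and $\mathbf K$ is the integral operator with kernel $N^{-1}\phi(\theta)^t\phi(\theta')$.

The last equation is linear with bounded coefficients on $C(\mathbb T^m)$, so $c_S$ depends continuously on the kernel. Let $N\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. The kernel converges uniformly to $\mathcal K(q,R(\theta-\theta'),q)$, and $c_S$ converges to

$$\sum_j\frac{(\tau+i\omega_j)u_j}{k_j}\Big(1-e^{-Sk_j/(\tau+i\omega_j)}\Big)e^{ij\cdot\theta}.$$

As $S\to\infty$ the brackets tend to one. Call the limit $c^\star$. Lemma 3.1 now gives

$$f(z)=\int c^\star(\theta')\,\mathcal K\big(|z|^2,\langle z,\Gamma(\theta')\rangle,q\big)\,d\theta'+o(1)$$

in $C^2$ on the ball. The operator norms of the derivatives of the integrand are bounded independently of $n$ and $\varepsilon$. This proves the bounds and (9).

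For (10) differentiate and use

$$\langle P\psi,\Gamma(\theta')\rangle=\sum_lr_lh_l(\psi,\theta)e^{il\cdot(\theta-\theta')}+o(1)\|\psi\| .$$

The statement about the state follows from (9) and (11). ∘

So the learning phase always succeeds. The next lemma shows that it also locks the harmonics to each other.

Put $\tilde k_j=\int K(\varrho)e^{-ij\cdot\theta}d\theta$ and $\varrho_h=\sum_lp_lh_le^{il\cdot\theta}$. If $\sum_l r_lh_l=0$, then (7) reads $\mathbf Mh=Bh$, where

$$(Bh)_j=\tilde k_j^{-1}\int K'(\varrho)\varrho_h\,e^{-ij\cdot\theta}d\theta .$$

The operator $B$ is symmetric on $\mathcal E$ for the product $(h,h')=\sum p_j\tilde k_jh_j\overline{h'_j}$, and

$$((B-I)h,h)=\int K'(\varrho)\varrho_h^2\,d\theta-\sum_jp_j\tilde k_j|h_j|^2. \tag{12}$$

**Lemma 3.3** *The real and the imaginary vectors in $\mathcal E$ form invariant subspaces of $\mathbf M$. On the imaginary vectors $\mathbf M$ is diagonalizable with real eigenvalues at most $1$. The eigenspace for $1$ there is $\{(ij\cdot\alpha)_j:\alpha\in\mathbb R^m\}$.*

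**Proof:** Invariance holds because $R$ is real and even. Let $h=i\varphi$ with $\varphi$ real and odd. Then $\sum r_lh_l=0$, so $\mathbf Mh=Bh$.

Insert (5) into (12), and let $\sum'$ run over all $(j_0,\dots,j_\nu)\in\Lambda^{\nu+1}$ with sum zero. The coefficient of $a_\nu$ is

$$-{\sum}'p_{j_0}\cdots p_{j_\nu}\big(\nu\varphi_{j_0}\varphi_{j_1}+\varphi_{j_0}^2\big)=-\frac1{\nu+1}{\sum}'p_{j_0}\cdots p_{j_\nu}(\varphi_{j_0}+\dots+\varphi_{j_\nu})^2 ,$$

by symmetry in the indices. Hence $B\le I$ on this subspace.

The form vanishes iff $\varphi$ sums to zero along every such tuple with $a_\nu>0$. Any integer relation among elements of $\Lambda$ becomes such a tuple when it is written twice and padded with pairs $j,-j$. So the form vanishes iff $\varphi$ extends to a homomorphism $\mathbb Z^m\to\mathbb R$. ∘

### 3.1 Replication phase

Let $\Phi^t$ be the flow of the autonomous system and $\mathcal Z=Z(\mathbb T^m)$. For $\xi\in\mathbb R^{n+1}$ we define $h(\xi,\theta)$ through the memory component of $\xi$. We need estimates that do not deteriorate with the dimension $n$.

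**Lemma 3.4** *Fix $L\ge1$ and put $T=L/\varepsilon$. For large networks the following hold uniformly in $\theta$ and $0\le t\le T$.*

1. *There are constants $\delta_L,C_L$ such that the first two derivatives of $\Phi^t$ are bounded by $C_L$ within distance $\delta_L$ of $\mathcal Z$.*
2. *$\Phi^t(Z(\theta))=Z(\theta+\omega t)+o(1)$, and the same holds for the first derivatives in $\theta$.*
3. *Let $|\xi|\le1$, $\hat\xi=(\Phi^T)'(Z(\theta))\xi$ and $h(s)=e^{s(\mathbf M-I)}h(\xi,\theta)$. Then $h(\hat\xi,\theta+\omega T)=h(L)+o(1)$ and, with $C$ independent of $L$,*
$$|\hat\xi|^2\le e^{-L}+C|h(L)|^2+C\int_0^Le^{s-L}|h(s)|^2ds+o(1).$$

**Proof:** Suppose the memory is driven by a function $y$ with $|\dot y+\tau y|\le C|z|+b$ for a number $b$. Then

$$|y(t)|\le|y(0)|+\tau^{-1}\Big(C\sup_{s\le t}|z(s)|+b\Big).$$

By (8) and Gronwall's inequality,

$$|z(t)|+|y(t)|\le C_L(|z(0)|+|y(0)|+b),\qquad0\le t\le T .$$

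Apply this to the difference between a solution and $Z(\theta+\omega t)$, for which $b=o(1)$ by (9). It follows that solutions starting near $\mathcal Z$ stay in the ball of Proposition 3.2, and that the first half of 2. holds. Then apply it to the first variation, with $b=0$, and to the second variation, with $b\le C_L$. This gives 1. The second half of 2. follows by interpolation, since the second derivatives in $\theta$ are bounded.

For 3. let $(\delta z,\delta y)$ be the first variation. Let $\psi_t$ be the history of $\delta y$, so that $\delta z=P\psi_t$ and $\|\psi_t\|\le C_L$. Put $\theta_t=\theta+\omega t$ and $\tilde h(t)=h(\psi_t,\theta_t)$. Differentiation gives the exact equation

$$\dot{\tilde h}_j=\varepsilon\Big(-\tilde h_j+\frac{\delta y}{u_je^{ij\cdot\theta_t}}\Big). \tag{13}$$

In particular $\dot{\tilde h}=O(\varepsilon)$. By 2., (10) and the bound on $f''$, the difference

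$$\zeta=\delta y-\sum_lu_le^{il\cdot\theta_t}(\mathbf M\tilde h)_l$$

satisfies $\dot\zeta=-\tau\zeta+o(1)$. Hence $\zeta=O(e^{-\tau t})+o(1)$.

Substitute this in (13) and integrate. The terms with $l\neq j$ oscillate, and one integration by parts shows that they contribute $O(\varepsilon)$. Thus

$$\tilde h(t)=\tilde h(0)+\varepsilon\int_0^t(\mathbf M-I)\tilde h\,ds+o(1),$$

and so $\tilde h(t)=h(\varepsilon t)+o(1)$. This proves the first claim. It also gives $|\delta y(t)|\le C|h(\varepsilon t)|+Ce^{-\tau t}+o(1)$, and (8) yields the second. ∘

We shall use the following invariant manifold theorem [4, Theorem XII.3.1]. Let $X$ be a Banach space and $Y$ a closed ball in another one. Let

$$(\theta,e)\mapsto(\theta+F_1(\theta,e),F_2(\theta,e))$$

map $X\times Y$ into itself, and let $c_{i1},c_{i2}$ be Lipschitz constants of $F_i$ in $\theta$ and $e$. If $c_{11}+c_{22}+2\sqrt{c_{12}c_{21}}<1$, there is an invariant Lipschitz graph $e=e^\star(\theta)$, and each step reduces $|e-e^\star(\theta)|$ by a fixed factor less than one.

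**Theorem 3.5** *If all eigenvalues of the matrix $M$ in (6) have real part less than $1$, the architecture sustains $u$. If some eigenvalue has real part greater than $1$, it loses $u$.*

**Proof:** Since $\Lambda$ generates $\mathbb Z^m$, the map $\theta\mapsto(u_je^{ij\cdot\theta})_j$ embeds $\mathbb T^m$ in $\mathcal E$. The map $Z$ is this embedding followed by a linear map whose singular values lie between positive constants. So the nearest point projection onto $\mathcal Z$ is defined on a tube of constant radius, and its first two derivatives are bounded by constants.

*The stable case.* By Lemma 3.3 there is $0<\lambda<1/2$ such that every unit vector $\xi$ has a decomposition

$$h(\xi,\theta)=(ij\cdot\alpha)_j+h^-,\qquad|\alpha|\le C,\qquad|e^{s(\mathbf M-I)}h^-|\le Ce^{-\lambda s}.$$

We have $h(Z'(\theta)\alpha,\theta)=(ij\cdot\alpha)_j+o(1)$. Apply part 3 of Lemma 3.4 to $\xi-Z'(\theta)\alpha$, and part 2 to $Z'(\theta)\alpha$. This gives

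$$|(\Phi^T)'(Z(\theta))\xi-Z'(\theta+\omega T)\alpha|\le Ce^{-\lambda L}+o(1).$$

Fix $L$ with $Ce^{-\lambda L}\le1/4$.

For a small constant $\delta$ define a map on $\mathbb R^m\times\{e\in\mathbb R^{n+1}:|e|\le\delta\}$ by

$$\Phi^T(Z(\theta)+e)=Z(\hat\theta)+\hat e .$$

Here $Z(\hat\theta)$ is the nearest point of $\mathcal Z$, and $\hat\theta$ is chosen close to $\theta+\omega T$. At $e=0$ the quantities $\hat e$, $\partial_\theta\hat e$ and $\partial_\theta\hat\theta-I$ are $o(1)$, while $\|\partial_e\hat e\|\le1/4+o(1)$. The second derivatives are bounded by $C_L$. So for small $\delta$ and large networks

$$c_{11},c_{21}\le C_L\delta,\qquad c_{12}\le C_L,\qquad c_{22}\le\tfrac12,\qquad|\hat e|\le\tfrac12|e|+o(1). \tag{14}$$

The invariant manifold theorem applies.

On the invariant graph the map $\theta\mapsto\hat\theta$ is continuous and at bounded distance from the identity, hence onto. The graph therefore consists exactly of the points with arbitrarily long backward orbits. It follows that $e^\star$ is periodic and, by (14), that $e^\star=o(1)$. It also follows that $Z(\theta)$ is the point of $\mathcal Z$ nearest to $Z(\theta)+e^\star(\theta)$. Thus $\mathcal T=\{Z(\theta)+e^\star(\theta)\}$ is an embedded Lipschitz torus.

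For $0\le t\le T$ the set $\Phi^t\mathcal T$ lies in the $\delta$-tube and is mapped onto itself by $\Phi^T$. Hence it lies in $\mathcal T$. So $\mathcal T$ is invariant under the flow and attracts the tube exponentially.

By Proposition 3.2 and (14), the actual solution is within $o(1)$ of $\mathcal Z$ at all times $t_0+kT$. Lemma 3.4 then gives $\sup\Delta=o(1)$. The same holds for every solution on $\mathcal T$, so $\mathcal T$ contains no equilibrium. For $m=1$ it is therefore a periodic orbit.

*The unstable case.* Let $\Pi$ be the spectral projection of $\mathbf M$ for the eigenvalues with real part greater than one. By Lemma 3.3 it annihilates imaginary vectors. Define

$$F(z,y)=\tfrac12\,\Pi\Big(\big(|\langle z,\chi_j\rangle|^2/r_j-1\big)_j\Big).$$

Then $F=o(1)$ on $\mathcal Z$, the second derivative of $F$ is bounded, and

$$F'(Z(\theta))\xi=\Pi h(\xi,\theta)+o(1)|\xi| .$$

There is $\lambda>0$ such that $h(s)=e^{s(\mathbf M-I)}h(0)$ satisfies, for $0\le s\le L$,

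$$|\Pi h(s)|\le Ce^{-2\lambda(L-s)}|\Pi h(L)|,\qquad|(I-\Pi)h(s)|\le Ce^{\lambda s}|h(0)| .$$

For two states put $a=|F(X_1)-F(X_2)|$ and $b=|X_1-X_2|$. Let $\hat a,\hat b$ be the same quantities for their images under $\Phi^T$. Suppose both states lie within $O(\delta)$ of one point of $\mathcal Z$, and expand about that point. By Lemma 3.4 the errors are at most $(C_L\delta+o(1))b$. So for $\delta$ small in terms of $L$,

$$\hat a\ge C_1^{-1}e^{2\lambda L}a-b,\qquad\hat b\le C_1\hat a+C_1e^{\lambda L}b,$$

where $C_1\ge1$ does not depend on $L$. Choose $L$ with $C_1^{-1}e^{2\lambda L}-2C_1\ge2C_1e^{\lambda L}$. Then

$$b\le2C_1a\quad\Longrightarrow\quad\hat b\le2C_1\hat a\ \text{ and }\ \hat a\ge2a. \tag{15}$$

Let $\mathcal S$ be the closed set of states whose forward orbits stay within $\delta$ of $\mathcal Z$. On $\mathcal S$ we have $|F|\le C\delta$. Two points of $\mathcal S$ with $b\le2C_1a$ are therefore within $O(\delta)$ of each other, and (15) can be iterated indefinitely. Since $a$ stays bounded, the points coincide.

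On the other hand, at each point of the tube the open cone $\{\xi:|\xi|<2C_1|F'\xi|\}$ is nonempty. Near $Z(\theta)$ it contains $(\sum u_je^{ij\cdot\theta}h_jP\chi_j,0)$ for $h=\Pi h\ne0$. Hence $\mathcal S$ has no density point and is a null set. So is $\bigcup_{k\in\mathbb N}\Phi^{-k}\mathcal S$. Almost every solution is thus outside the $\delta$-tube at arbitrarily late times.

It remains to see this in the output. Suppose $\Delta(t)\le\delta_0$ for all $t\ge t_1$. By linear independence of the exponentials,

$$\max_{0\le s\le1}|U(\theta+\omega s)-U(\theta'+\omega s)|\ge C^{-1}\operatorname{dist}(\theta,\theta').$$

So the optimal phases of two windows overlapping by half their length agree up to $C\delta_0$ on the overlap. Chaining such windows, we find for every $t\ge t_1$ a $\theta$ with

$$|y(t-s)-U(\theta-\omega s)|\le C\delta_0(1+\varepsilon s),\qquad0\le s\le t-t_1 .$$

Apply (8) to this difference. It shows that the state eventually stays within $C\delta_0$ of $\mathcal Z$. For $\delta_0<\delta/C$ this happens only on a null set. ∘

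## 4 Examples

**Example 4.1** One layer of sigmoids sustains every sinusoid, at every gain. Here $M$ is a number. With $s=\sqrt{r_1}$ we have

$$k_1=E\Big(\int\sigma(sY\cos\theta)\cos\theta\,d\theta\Big)^2$$

for a Rayleigh variable $Y$ whose law does not depend on $s$. Concavity gives $x\sigma'(x)<\sigma(x)$ for $x>0$. Hence $s\,\partial_sk_1<2k_1$, that is $M<1$. The same inequality underlies the stability of a single fixed point in [14].

**Example 4.2** For comparison take $\sigma=\sin$, which is not a sigmoid, and one layer with gain $g$. Then

$$k_j=e^{-g^2q}\int\sinh(g^2R(\theta))\cos(j\cdot\theta)\,d\theta .$$

We have $q-R(\theta)\ge c|\theta|^2$ on $[-\pi,\pi]^m$. Substitute $\theta=x/g$ and use dominated convergence. As $g\to\infty$,

$$g^mk_j\to c'\det\Big(\sum_l r_l\,ll^t\Big)^{-1/2}$$

together with the first derivatives in $r$, where $c'>0$ does not depend on $j$. (A point with $R=-q$, if there is one, contributes as much as the origin.) So $M$ tends to a matrix of rank one with nonzero eigenvalue $-m/2$. Any given signal is therefore sustained at large gain.

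## 5 Eigenvalue Condition

From now on $\sigma$ is a sigmoid. As $V\to0$ we have, in $L^2$,

$$V^{-1/2}\sigma(\sqrt VG)=(1-V)G-\tfrac V3(G^3-3G)+O(V^2).$$

Moreover $\Psi(V,V\rho,V)/V$ is smooth up to $V=0$. Hence

$$\Psi(V,V,V)=V-2V^2+O(V^3),\qquad\kappa_V(\rho)=\rho-\tfrac23V^2(\rho-\rho^3)+O(V^3). \tag{16}$$

Each remainder is $V^3$ times a smooth function on $[0,1]\times[-1,1]$.

### 5.1 Signals with one period

We use many weakly nonlinear layers. For $\mu,b>0$ let

$$g_1^2=\mu,\qquad g_2^2=\dots=g_D^2=1+2\mu,\qquad D=\lceil3b/(2\mu^2)\rceil. \tag{17}$$

Replacing many correlation maps by a differential equation is a known device, see [23]. We also need control of the derivative in $q$.

**Lemma 5.1** *Fix $b$ and put $\beta=e^{-b}$. As $\mu\to0$,*

$$\mu^{-1}\mathcal K(q,q\rho,q)\to\frac{\beta\rho}{\sqrt{1-\rho^2+\beta^2\rho^2}}$$

*in $C^1$ on compact subsets of $\{q>0,\ |\rho|\le1\}$.*

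**Proof:** Write $V_d=\mu/Y_d$, with $g_{D+1}^2=1+2\mu$. Then $Y_1=1/q$, and (16) gives

$$Y_{d+1}=Y_d-2\mu(Y_d-1)+O(\mu^2),$$

with a remainder that is $O(\mu^2)$ in $C^1$ on compact subsets of $(0,\infty)$. So $Y_d$ stays in such a subset, and

$$|Y_d-1|\le C(e^{-\mu d}+\mu),\qquad|\partial_qY_d|\le Ce^{-\mu d}.$$

Taking $d=D+1$ shows that $\mu^{-1}\mathcal K(q,q,q)\to1$ in $C^1$.

By (16), the composition $K$ in (5) is an Euler scheme for $\dot\rho=-(\rho-\rho^3)$. Its steps are $\frac23V_d^2=O(\mu^2)$ and their sum is $b+O(\mu)$. The remainders add up to $O(D\mu^3)=O(\mu)$ in $C^1$. So $K$ and $K'$ converge to the time $b$ map and its derivative. This map is the stated function, because $\rho/\sqrt{1-\rho^2}$ decays at rate one along the flow.

Finally, all partial compositions have bounded derivatives in $\rho$. Therefore $|\partial_qK|\le C\sum_dV_d|\partial_qV_d|=O(\mu)$. ∘

**Theorem 5.2** *For every sigmoid there is a sequence of architectures of the form (17) such that each periodic signal (1) is sustained by all but finitely many of them. Along this sequence all eigenvalues of $M$ tend to zero.*

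**Proof:** For $b=1,2,\dots$ choose $\mu$ so small that the $C^1$ error in Lemma 5.1 is at most $\beta=e^{-b}$ for $1/b\le q\le b$. This choice does not involve the signal.

Now fix a signal with $m=1$. In $C^1$ on a neighbourhood of its power spectrum,

$$\frac{k_j}{\mu\beta}=\int\frac{\varrho(\theta)\cos j\theta}{\sqrt{1-\varrho^2+\beta^2\varrho^2}}\,d\theta+O(1),\qquad b\to\infty .$$

Since $\Lambda$ generates $\mathbb Z$, we have $\varrho=1$ only at $\theta=0$. The value $-1$ occurs only at $\theta=\pi$, and only if all elements of $\Lambda$ are odd. In that case the integrand has period $\pi$. Away from these points the integrand and its derivatives in $r$ are bounded.

Near $\theta=0$ we have

$$\frac{1-\varrho^2}{\varrho^2}=\theta^2\big(\Sigma+O(\theta^2)\big),\qquad\Sigma(r)=\frac{\sum_ll^2r_l}{\sum_lr_l}>0 .$$

The signed square root $x$ of this expression is a local coordinate, smooth in $(\theta,r)$. After a smooth cutoff, the contribution of the origin is

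$$\int_{\mathbb R}\frac{\psi_j(x,r)}{\sqrt{x^2+\beta^2}}\,dx=2b\,\psi_j(0,r)+O(1).$$

Here $\psi_j$ is smooth with compact support in $x$, and $\psi_j(0,r)=1/(2\pi\sqrt\Sigma)$. The same expansion holds after differentiation in $r$.

Consequently $k_j/(\mu\beta b)\to c\,\Sigma^{-1/2}$ in $C^1$, where $c\in\{1/\pi,2/\pi\}$ does not depend on $j$. So $M$ converges to a matrix whose range consists of constant vectors. This matrix annihilates constant vectors, because $\Sigma$ is invariant under scaling of $r$. Its square is thus zero, and Theorem 3.5 applies. ∘

**Remark 5.3** The linear memory and the instantaneous layers are limits of additive neurons with a common leak $\tau'$ and triangular weight matrix, the type considered in [21]. Let $\mathcal L$ be the lower triangular matrix of ones and $\mathbf 1$ the vector of ones. Consider

$$\begin{aligned}
\dot X&=-\tau'X+(\tau'I-\varepsilon\mathcal L)\sigma(X)+\varepsilon\mathbf 1\sigma(\delta v),\\
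\dot\xi^1&=-\tau'\xi^1+\tau'\delta^{-1}g_1W^1\sigma(X),\\
\dot\xi^d&=-\tau'\xi^d+\tau'g_dN^{-1/2}W^d\sigma(\xi^{d-1}),\\
\dot Y&=-\tau'Y+(\tau'-\tau)\sigma(Y)+\delta w^t\sigma(\xi^D).
\end{aligned}$$

Put $X=\delta z$, $Y=\delta y$ and $x^d=\sigma(\xi^d)$. Letting first $\delta\to0$ and then $\tau'\to\infty$ gives (2). The first limit is regular. The second is singular, with a globally exponentially stable fast subsystem. Both preserve solutions on bounded time intervals and exponentially stable limit cycles [3]. So Theorem 5.2 also yields such networks that learn a stable copy of the scaled signal $\delta u$.

### 5.2 Signals with two periods

The proof above rests on the divergence of $\int(1-\varrho^2)^{-1/2}$, which fails for $m=2$. We now show that no other choice of depth and gains can help. The first lemma says that composing sigmoids cannot move the nonlinear part of the kernel far beyond the cubic term.

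**Lemma 5.4** *There is a constant $C$, depending only on $\sigma$, such that for all depths, all gains and all $q$ the coefficients in (5) satisfy $a_3>0$ and*

$$\sum_{\nu\ge3}\frac{a_\nu}\nu\le Ca_3 .$$

**Proof:** *One layer.* Let $Y=|G|$ and $\phi=\sigma(\sqrt VY)$. As functions of $Y$, $\phi$ is nondecreasing and $\phi/Y$ is nonincreasing. Chebyshev's inequality for monotone functions, first with the weight $Y$ and then without it, gives

$$E\phi^2\,EY\le E[Y\phi]\,E\phi,\qquad E\phi\,EY\le E[Y\phi].$$

Hence

$$\alpha_1=\frac{(E[Y\phi])^2}{E\phi^2}\ge(EY)^2=\frac2\pi .$$

Next, $\alpha_3>0$, because $\sqrt V\,E\sigma'''(\sqrt VG)=E[G\sigma''(\sqrt VG)]<0$. The continuous function $\alpha_3/(1-\alpha_1)$ tends to one as $V\to0$, by (16). As $V\to\infty$ it tends to its value for the sign function, which is positive. So there is $\gamma>0$ with $\alpha_3\ge\gamma(1-\alpha_1^2)$ for all $V$.

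*A lower bound for $a_3$.* Put $c_d=\alpha_1(V_d)$, so that $a_1=c_1\cdots c_D$. Composing the power series gives a telescoping sum:

$$\frac{a_3}{a_1}=\sum_d\frac{\alpha_3(V_d)}{c_d}\prod_{i<d}c_i^2\ \ge\ \gamma\sum_d(1-c_d^2)\prod_{i<d}c_i^2=\gamma(1-a_1^2). \tag{18}$$

*An upper bound for $K$.* The function $\Theta(\rho)=\rho(1-\rho)^{-9/10}$ increases on $[0,1)$. We claim that

$$\Theta(\kappa_V(\rho))\le\alpha_1\Theta(\rho).$$

We have $\kappa_V(\rho)\le\tilde\rho:=\alpha_1\rho+(1-\alpha_1)\rho^3$. With $s=(1-\alpha_1)\rho^2\in[0,1-2/\pi]$,

$$\tilde\rho\le\alpha_1\rho\,(1+\tfrac\pi2s),\qquad1-\tilde\rho=(1-\rho)\big(1+(1-\alpha_1)\rho(1+\rho)\big)\ge(1-\rho)(1+2s).$$

So it suffices that $1+\frac\pi2s\le(1+2s)^{9/10}$. By concavity this needs checking only at the endpoints. At $s=0$ equality holds. At $s=1-2/\pi$ the left side is less than $1.58$ and the right side exceeds $1.63$.

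Iterating the claim gives $K(\rho)\le\Theta(K(\rho))\le a_1\Theta(\rho)$. Hence

$$\sum_\nu\frac{a_\nu}\nu=\int_0^1\frac{K(\rho)}\rho\,d\rho\le10a_1 .$$

The sum in the lemma is thus at most $\min(10a_1,1-a_1)\le11a_1(1-a_1)$. By (18) this is at most $11a_3/\gamma$. ∘

The next estimate uses a level set argument of Halász [5]. It relies on the inequality $|\Omega+\Omega'|\ge\min(1,|\Omega|+|\Omega'|)$ for nonempty compact subsets of $\mathbb T$, see [8].

**Lemma 5.5** *Let $A$ be an even trigonometric polynomial on $\mathbb T$ with nonnegative coefficients, mean zero and $A(0)=1$. With an absolute constant $C$,*

$$\int|A|^s\le\frac C{\sqrt s}\int A^2,\qquad s\ge2 .$$

**Proof:** Put $m_2=\int A^2$. Each coefficient of $A$ is at most $1/2$, so $m_2\le1/2$. If $c_l\ge0$ are the coefficients of $A^2$, then

$$1-A(\theta)^2=\tfrac12\sum_l c_l|1-e^{il\theta}|^2 .$$

Hence $\sqrt{1-A^2}$ is subadditive. Let $\Omega_t$ be the set where it is at most $t$. Then $|\Omega_{1/2}|\le\frac43m_2<1$.

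For $0<t\le1/2$ the sum of $\lfloor1/(2t)\rfloor$ copies of $\Omega_t$ lies in $\Omega_{1/2}$. Therefore $|\Omega_t|\le4t|\Omega_{1/2}|\le6tm_2$. Using $|A|^s\le e^{-s(1-A^2)/2}$ on $\Omega_{1/2}$, we get

$$\int|A|^s\le\int_0^\infty st\,e^{-st^2/2}\,6tm_2\,dt+(3/4)^{(s-2)/2}m_2\le\frac{Cm_2}{\sqrt s}.$$

∘

**Theorem 5.6** *For every sigmoid $\sigma$ there is a constant $C_\sigma$ with the following property. Let $u$ be the sum of two periodic signals with mean zero and incommensurate periods. Assume that their $l$-th harmonics have equal power for every $l$, and let $A$ be their common normalized autocorrelation on $\mathbb T$. If*

$$\int A^4>C_\sigma\Big(\int A^2\Big)^2, \tag{19}$$

*then every architecture with activation $\sigma$ loses $u$, whatever its depth and gains.*

**Proof:** Here $m=2$ and $\varrho=(A_1+A_2)/2$, where $A_i=A(\theta_i)$. Consider the real vectors in $\mathcal E$ that change sign when the two rhythms are exchanged. They satisfy $\sum r_lh_l=0$, so $M=B$ on them. By symmetry they form an invariant subspace. Since $B$ is symmetric, it has an eigenvalue greater than one as soon as (12) is positive for one such vector.

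Take $h=1$ on the harmonics of the first rhythm and $h=-1$ on those of the second. Then $\varrho_h=(A_1-A_2)/2$, and (12) equals

$$\sum_{\nu\text{ odd}}a_\nu Q_\nu,\qquad Q_\nu=\int\varrho^{\nu-1}(\nu\varrho_h^2-\varrho^2)\,d\theta .$$

Put $m_k=\int A^k$. As $m_1=0$, expansion gives

$$Q_1=0,\qquad Q_3=\tfrac14(m_4-3m_2^2).$$

For $\nu\ge5$ the integrand is negative only where $\varrho_h^2<\varrho^2/\nu$. There the identity $\varrho^2=A_1A_2+\varrho_h^2$ implies $\varrho^2\le\frac\nu{\nu-1}A_1A_2$, and hence $\varrho^{\nu+1}\le3|A_1A_2|^{(\nu+1)/2}$. Lemma 5.5 yields

$$Q_\nu\ge-3\Big(\int|A|^{(\nu+1)/2}\Big)^2\ge-\frac{Cm_2^2}\nu .$$

By Lemma 5.4, with $C'$ depending only on $\sigma$,

$$\sum_\nu a_\nu Q_\nu\ge a_3\Big(\tfrac14(m_4-3m_2^2)-C'm_2^2\Big).$$

This is positive under (19) with $C_\sigma=3+4C'$. Theorem 3.5 completes the proof. ∘

**Example 5.7** Let $\omega_1/\omega_2$ be irrational and

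$$u(t)=c\sum_{l=1}^J\big(\cos(l\omega_1t+\varphi_l)+\cos(l\omega_2t+\varphi_l')\big),$$

with arbitrary phases and $c\ne0$. Then $A=J^{-1}\sum_{l\le J}\cos l\theta$ and $m_2=1/(2J)$. Since $A\ge1/2$ for $|\theta|\le1/J$, we have $m_4\ge1/(16\pi J)$. So (19) holds for $J>4\pi C_\sigma$.

By Theorem 5.2, one architecture sustains either rhythm when trained on it alone. No architecture with the same sigmoid sustains their sum, although each of them learns to track it.

**Corollary 5.8** *Every sigmoidal architecture loses some periodic signal. So the sequence in Theorem 5.2 cannot be replaced by a single architecture.*

**Proof:** In Example 5.7 take $\omega_2=s\omega_1$ with an integer $s>J$. The $k_j$ and their derivatives are integrals of fixed continuous functions on $\mathbb T^2$ along the curve $(\theta,s\theta)$. As $s\to\infty$ they converge to the integrals over $\mathbb T^2$. Hence $M$ converges to a matrix with an eigenvalue greater than one. ∘

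**Remark 5.9** A condition like (19) is necessary. For two pure tones of equal amplitude, $A=\cos$ and $Q_3<0$. Take one layer with small variance $V$. By (16) the eigenvalue of $M$ for the vector $h$ above is less than one. The other eigenvalue, belonging to the constant vector, is $1-2V+O(V^2)$. So this signal is sustained.

## 6 Conclusions

For the networks (2) the outcome of the replication phase can be read off from the power spectrum before any learning takes place. The harmonics never lose their relative phases to first order. An instability can only come from their amplitudes, as when one rhythm grows at the expense of another.

This answers the question raised in [21] within the present model. The failure on two rhythms is not a failure of the algorithm to converge, by Proposition 3.2. Nor is it forced by the two-phase scheme, by Example 4.2. It comes from the way random sigmoidal layers extend the learned function off the training orbit. Depth corrects this for one period, but cannot do so in general for two.

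Our limits are iterated and give no bounds on the size of the network. We have not treated infinite Fourier series, short memories, or the adaptation of all weights as in [2]. For a fixed architecture the instability in Theorem 5.6 persists under small changes of the two spectra. Rhythms with very different spectra remain to be studied.
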